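# A One-step Lyapunov Proof of Optimality for Multi-step Greedy Reinforcement Learning Based on Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reinforcement learning can supply the terminal cost of a model predictive controller. Yang and Lucia (2021) proposed an update for this purpose. Their main theorem states that the update has a unique fixed point, that iteration reaches it, and that the resulting controller is optimal. This paper derives all three claims from one inequality: the approximation error, plus a multiple of the one-sided Bellman residual, shrinks by the factor $\gamma^N$ in every update. Here $\gamma$ is the discount factor and $N$ is the prediction horizon. The proof of the inequality takes four displayed lines and does not need the monotonicity assumption of the original theorem.

**Keywords:** Reinforcement learning, Model predictive control, Modified policy iteration, Lyapunov function

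## 1. INTRODUCTION

Model Predictive Control (MPC) chooses each input by optimizing over a finite horizon, with a terminal cost standing in for the remaining future. If that cost is the optimal value function, even a short horizon gives an optimal controller. Yang and Lucia (2021) learn it by adding the observed stage cost to the discounted MPC cost at the next state. Their Theorem 2 asserts the optimality of this update under a monotonicity assumption on the initial function.

The update is a form of modified policy iteration (Puterman and Shin, 1978) with lookahead. It is the $hm$-PI scheme of Efroni et al. (2019) with $h=N$ and $m=2$. Such updates need not be contractions in any norm (Scherrer et al., 2012, Prop. 1), and there are two main ways around this obstacle.

The first is to treat monotone initial functions and then reduce the general case to them by adding a constant. This shift appears in Bertsekas and Tsitsiklis (1996) and, more recently, in Liu et al. (2025). Efroni et al. (2019, Prop. 2 and Thm. 4), the closest earlier work, combine it with lookahead to obtain the rate $\gamma^h$ for finite models. Convergence without the monotonicity assumption is therefore essentially known.

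The second is to propagate the one-sided Bellman residual along the iteration and accumulate its effect on the error. For one-step lookahead, see Scherrer et al. (2012, Lemma 1), who build on Thiery and Scherrer (2010), as well as Canbolat and Rothblum (2013) and Bertsekas (2022, Sec. 2.5.1).

We take the one-sided residual from this second line of work. Its weight $1/(1-\gamma)$ is familiar from the shift and from the error bounds of MacQueen (1966). Our contribution is the observation that, with this weight, error and residual add up to a quantity that contracts in a single step. We have not found this inequality in earlier work. It gives existence, uniqueness and convergence at once, with no invariant class of functions, no shifted sequence and no coupled recursions to solve. The only result used without proof is Banach's theorem, which serves to define the optimal value functions.

## 2. BACKGROUND

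This section fixes the setting and the notation.

### 2.1 Decision process

To cover time-varying costs, we include time in the state and write $s=(x,t)\in\mathcal S$, with $t=0,1,2,\dots$ A feasible action $a\in\mathcal A(s)$ costs $l(s,a)=l_t(x,a)$ and leads to $F(s,a)=(f(x,a),t+1)\in\mathcal S$. The sets $\mathcal S$ and $\mathcal A(s)$ are nonempty and may be infinite, and $0<\gamma<1$.

We work in the setting of Szepesvári (2010), on which the original proof relies. The stage cost is bounded, and value functions belong to the space $\mathbb B$ of bounded real functions on $\mathcal S$, with the supremum norm $\|\cdot\|$. Remark 1 covers unbounded costs. Inequalities between functions are pointwise.

### 2.2 Concepts and notations

1. **Policy:** a map $\pi$ with $\pi(s)\in\mathcal A(s)$ for all $s$.

2. **Bellman operators:** we write $\mathcal T$ for the optimality operator, which Yang and Lucia call $\mathcal T^*$:

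$$
\begin{aligned}
\mathcal T^\pi V(s)&=l(s,\pi(s))+\gamma V(F(s,\pi(s))),\\
\mathcal TV(s)&=\inf_{a\in\mathcal A(s)}\{l(s,a)+\gamma V(F(s,a))\},\\
\mathcal TQ(s,a)&=l(s,a)+\gamma\inf_{a'\in\mathcal A(F(s,a))}Q(F(s,a),a').
\end{aligned}\tag{1}
$$

   In particular, $\mathcal TV\le\mathcal T^\pi V$.

3. **Comparison rule:** for every real constant $c$,

$$
V\le W+c\quad\Longrightarrow\quad \mathcal T^\pi V\le\mathcal T^\pi W+\gamma c\ \text{ and }\ \mathcal TV\le\mathcal TW+\gamma c.\tag{2}
$$

   To check this, evaluate the hypothesis at $F(s,a)$, multiply by $\gamma$ and add $l(s,a)$. Then put $a=\pi(s)$ or take the infimum over $a$.

### 2.3 Optimal value functions

**Theorem 1 (Banach).** *A map from a nonempty complete metric space to itself with Lipschitz constant less than one has exactly one fixed point.*

A proof is given in Szepesvári (2010, Appendix A).

Taking $c=\|V-W\|$ in (2) and exchanging $V$ and $W$ shows that $\mathcal T$ has Lipschitz constant $\gamma$ on $\mathbb B$. Let $V^*$ be its fixed point, and put

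$$
Q^*(s,a)=l(s,a)+\gamma V^*(F(s,a)).\tag{3}
$$

Since $\inf_aQ^*(s,a)=V^*(s)$, we have $\mathcal TQ^*=Q^*$. There is no other bounded solution, because $\mathcal T$ contracts Q-functions in the same way.

Along any feasible trajectory, $V^*(s_k)\le l(s_k,a_k)+\gamma V^*(s_{k+1})$, with equality if $a_k$ minimizes $Q^*(s_k,\cdot)$. Multiplying by $\gamma^k$ and summing shows that every policy that is greedy for $Q^*$ is optimal and has cost $V^*$.

## 3. MPC PROBLEM FORMULATION

For a horizon $N\ge1$ and a terminal cost $V$, the MPC problem is

$$
\begin{aligned}
U_V(s,a):=\inf\ &\sum_{k=0}^{N-1}\gamma^kl(z_k,u_k)+\gamma^NV(z_N)\\
\text{s.t. }\ &z_0=s,\quad u_0=a,\\
&u_k\in\mathcal A(z_k),\quad z_{k+1}=F(z_k,u_k),\quad 0\le k<N.
\end{aligned}\tag{4}
$$

The controller applies an action $\pi_V(s)\in\operatorname{argmin}_{a\in\mathcal A(s)}U_V(s,a)$. As in the original formulation, this minimizer is taken to exist for the terminal costs considered, since the update is otherwise undefined. Ties may be broken arbitrarily, and differently in each update.

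All constraints, including the terminal one, are expressed through the feasible transitions. This is the convention of Yang and Lucia (2021, Eqs. (15), (17) and (30)), and Section 5 shows that their theorem needs it.

Minimizing (4) over the inputs in reverse order gives

$$
U_V(s,a)=l(s,a)+\gamma\,\mathcal T^{N-1}V(F(s,a)).\tag{5}
$$

Hence the optimal MPC cost is

$$
U_V(s,\pi_V(s))=\mathcal T^{\pi_V}\mathcal T^{N-1}V(s)=\mathcal T^NV(s).\tag{6}
$$

## 4. PROPOSED PROOF

### 4.1 Update description

With $s'=F(s,\pi_V(s))$, the update of Yang and Lucia is

$$
\mathcal T^vV(s):=l(s,\pi_V(s))+\gamma\,U_V(s',\pi_V(s')).
$$

By (6), this reads

$$
\mathcal T^vV=\mathcal T^{\pi_V}\mathcal T^NV.\tag{7}
$$

### 4.2 Optimality of the update

The original theorem has two hypotheses.

**Assumption 1.** *The controller predicts with the true dynamics, and the constraints define a control invariant set: every $s\in\mathcal S$ has a feasible action, and feasible actions lead back into $\mathcal S$.*

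**Assumption 2.** *The initial function satisfies $\mathcal TV_0\le V_0$.*

The first is built into Sections 2 and 3. Instead of imposing the second, we measure its violation and add it to the error:

$$
r(V):=\min\{c\ge0:\ \mathcal TV\le V+c\},\qquad
L(V):=\|V-V^*\|+\frac{r(V)}{1-\gamma}.\tag{8}
$$

The function $L$ is finite and nonnegative on $\mathbb B$, and it vanishes exactly at $V^*$.

**Theorem 2.** *Under Assumption 1, every $V\in\mathbb B$ satisfies*

$$
L(\mathcal T^vV)\le\gamma^NL(V).\tag{9}
$$

*Consequently:*

*(i) $V^*$ is the unique fixed point of $\mathcal T^v$ in $\mathbb B$.*

*(ii) For every $V_0\in\mathbb B$, the iterates $V_{n+1}=\mathcal T^vV_n$ satisfy $\|V_n-V^*\|\le\gamma^{nN}L(V_0)\to0$. Under Assumption 2, $L(V_0)=\|V_0-V^*\|$.*

*(iii) If $V\in\mathbb B$ and $\mathcal T^vV=V$, then $\mathcal TU_V=U_V=Q^*$ and the policy $\pi_V$ is optimal.*

**Proof.** Write $W=\mathcal T^vV$, $e=\|V-V^*\|$ and $r=r(V)$. Then

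$$
\mathcal T^{N+1}V\ \le\ W\ \le\ \mathcal T^NV+\gamma^Nr.\tag{10}
$$

The left inequality follows from (7) and $\mathcal T\le\mathcal T^{\pi_V}$. For the right one, apply $\mathcal T^{\pi_V}\mathcal T^{N-1}$ to $\mathcal TV\le V+r$ using (2), and identify the two sides by (7) and (6).

Inserting $V^*-e\le V\le V^*+e$ into the outer terms of (10), and using (2) and $\mathcal TV^*=V^*$, bounds the new error:

$$
V^*-\gamma^{N+1}e\ \le\ W\ \le\ V^*+\gamma^N(e+r).\tag{11}
$$

Applying $\mathcal T$ to the right inequality of (10), and then using the left one, bounds the new residual:

$$
\mathcal TW\ \le\ \mathcal T^{N+1}V+\gamma^{N+1}r\ \le\ W+\gamma^{N+1}r.\tag{12}
$$

Together they give (9):

$$
L(W)\ \le\ \gamma^N(e+r)+\frac{\gamma^{N+1}r}{1-\gamma}\ =\ \gamma^N\Big(e+\frac r{1-\gamma}\Big)\ =\ \gamma^NL(V).\tag{13}
$$

(i) By (9), $L(\mathcal T^vV^*)=0$, so $V^*$ is a fixed point. Any fixed point has $L(V)\le\gamma^NL(V)$, so $L(V)=0$ and $V=V^*$.

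(ii) By (9), $\|V_n-V^*\|\le L(V_n)\le\gamma^{nN}L(V_0)$. Assumption 2 says that $r(V_0)=0$.

(iii) By (i), $V=V^*$, so (5) reduces to (3). Thus $U_V=Q^*=\mathcal TQ^*$, and $\pi_V$ is greedy for $Q^*$. □

**Remark 1 (unbounded costs).** Suppose that $l$ is unbounded but the optimal value function $V^*$ is real-valued and satisfies $\mathcal TV^*=V^*$. The proof applies unchanged on $V^*+\mathbb B$, because $e$ and $r\le(1+\gamma)e$ are finite there. In (iii) it yields $\mathcal TU_V=U_V=Q^*$ with $\pi_V$ greedy for $Q^*$. Some growth restriction is necessary for uniqueness, even with bounded costs: each function $V^*(x,t)+c\gamma^{-t}$ is fixed by $\mathcal T$, and hence by $\mathcal T^v$.

## 5. EXAMPLES AND COMPARISON

Consider a time-invariant system with states $0$ and $1$. State $0$ is absorbing and has zero cost. In state $1$ one may stay at cost $p$ or move to $0$ at cost $q$. We write $V=(V(0),V(1))$. In both examples below, $V^*=0$.

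**The residual term cannot be dropped from $L$.** Take $p=1$, $q=0$, $N=1$, $\gamma=0.9$ and $V=(1,-1)$. The controller stays in state $1$, so $\mathcal TV=(0.9,0.1)$ and $\mathcal T^vV=(0.81,1.09)$. The error rises from $1$ to $1.09$, whereas $L$ falls from $12$ to $1.09$.

**The constraint convention is needed.** Take $p=0$, $q=1$ and $N=2$, and add to (4) the separate requirement that every prediction end in state $0$. The controller always postpones the move, and the modified update has the fixed point $(0,\gamma^2)\ne V^*$. A terminal constraint that is stricter than the feasible transitions can thus make the theorem false.

For $r=0$, inequality (10) is Eq. (19) of Yang and Lucia (2021). Allowing $r>0$ matters even for their statement, since uniqueness concerns fixed points that are not known to satisfy Assumption 2. Their Eq. (22) handles such a fixed point by substituting it for the MPC cost at the next state, although the two have not yet been shown to agree. The proof above does not need that step.

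For $N=1$, the estimates (11) and (12) correspond to the error and residual recursions of Scherrer et al. (2012). All the arguments discussed here use one-step estimates of this kind, and Table 1 lists what each needs in addition. The shift and residual analyses also cover longer rollouts and inexact updates, so the table counts only the steps that remain for the present theorem.

**Table 1.** Work required beyond the one-step estimates

| Argument | Remaining steps |
|---|---|
| Yang and Lucia (2021) | Propagate Assumption 2, identify the fixed points of $\mathcal T^N$ and $\mathcal T^{N+1}$, then argue separately for existence, uniqueness and convergence |
| Shift (Efroni et al., 2019) | Construct a monotone starting point, show that the policies are unchanged, propagate monotonicity, and translate back to the original sequence |
| Residual propagation (Scherrer et al., 2012) | Solve the residual recursion, insert it into the error recursion, and bound the resulting sum |
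| This paper | Add the two estimates, as in (13), and read off the claims |

## 6. CONCLUSION

The optimality theorem of Yang and Lucia follows from the single inequality $L(\mathcal T^vV)\le\gamma^NL(V)$. The inequality holds for every bounded $V$ and reduces to their error bound under Assumption 2. Like the original theorem, it concerns exact updates at all states with a known model. Sampled updates, function approximation and model error require a separate analysis.
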